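# Credal Dominance With Incomplete Data in Near-Linear Time, and Beyond the Naive Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

The naive credal classifier 2 (NCC2) of Corani and Zaffalon (2008) compares two classes by minimizing a probability ratio over a set of priors and over all completions of the data. With $m$ attributes of at most $\bar A$ values each, its procedure takes $O(\bar A^2m^2)$ operations per iteration of a numerical method. We show that the same test can be decided exactly, ties included, with a number of arithmetic operations linear in $\bar Am$ up to logarithmic factors. This is optimal up to such factors, and it also covers set-valued observations. We then extend the test to tree-augmented classifiers under the global imprecise Dirichlet model. When parent attributes are observed in the learning set, we give a fully polynomial approximation scheme. We also prove that, with counts written in binary, the exact test on trees is coNP-hard even for complete data.

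**Keywords:** credal classification, imprecise Dirichlet model, missing values, tree-augmented naive Bayes, computational complexity

## 1. Introduction

How much computation does it take to be sure that a classification depends neither on the prior nor on the values that we failed to observe?

*Credal classifiers* discard a class only when it is *dominated*, that is, when some other class is more probable under every admissible prior and every completion of the data. For the naive structure, Zaffalon (2001) used the *global* version of the *imprecise Dirichlet model* (IDM) of Walley (1996), and reduced the test of dominance to a convex problem in one variable. Corani and Zaffalon (2008, Theorems 5–7) extended this to missing values in both the learning set and the unit to classify, some *missing at random* (MAR) and the others produced by an unknown process. Their classifier, NCC2, splits the range of the variable into intervals and runs Newton's method on each.

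This result has three limitations: (i) its cost is quadratic both in the number of attributes and in the number of their values; (ii) the minimum is found numerically, with no stopping rule that settles ties; (iii) the attributes must be independent given the class.

To our knowledge, later work has not removed these limitations for the same set of priors. Bian et al. (2024), building on Ramoni and Sebastiani (2001), test robustness to missing training values in linear time, but they have no set of priors and their unit to classify is complete. Antonucci et al. (2011) and Moral-García et al. (2022) change the model. As for (iii), Cano et al. (2007) describe inference under the global IDM as an open problem, solved only for the naive classifier. The existing *tree-augmented* credal classifiers either enlarge the set of priors to a separate IDM for each conditional distribution (Zaffalon and Fagiuoli, 2003), or keep only some extreme priors (Corani and de Campos, 2010). The first choice can miss a dominance, and the second can report one that does not hold.

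After fixing the notation in Section 2, we address the three points in Section 3. Theorem 2 removes (i) and (ii) in the full setting of NCC2. Theorem 3 solves the test for tree-augmented classifiers under the global IDM to any prescribed accuracy. For a fixed accuracy, its cost is, up to logarithms, the cost previously known for the naive structure. Theorem 4 shows that the accuracy parameter cannot be dispensed with.

Several tools are borrowed. The reduction to one variable, its convexity and the splitting into intervals come from Zaffalon (2001) and Corani and Zaffalon (2008). We share work between the intervals by fast multipoint evaluation, which Moroz and Aronov (2011) use for a similar purpose, and by summing truncated series, as in Greengard and Rokhlin (1987). On trees we round with a common random threshold, a standard device (see Bertsimas et al., 1999).

Our hardness proof starts from a variant of ruler folding (Hopcroft et al., 1985). Hardness is already known for credal trees with separately specified local models (Mauá et al., 2014) and for quartic polynomials on paths (Del Pia and Khajavirad, 2026). Neither result covers our problem, whose objective is determined entirely by counts.

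## 2. Setup

There is a class $C$ and there are attributes $A_1,\dots,A_m$, each with finitely many values and at least two. The parents of $A_j$ are $C$ and $A_{\pi(j)}$, where $A_0$ is a constant dummy attribute and the arcs $\pi(j)\to j$ form a tree rooted at $0$. The structure is *naive* if $\pi(j)=0$ for all $j$.

The learning set has $N$ units, whose classes are observed. A MAR attribute is either observed or missing. For a non-MAR attribute we observe a non-empty set containing its value; a missing value corresponds to the whole domain. The MAR attributes of the unit to classify may differ from those of the learning set.

We assume throughout that *an attribute with a child is precisely observed in the learning set, and is not MAR-missing in the unit to classify*. It may be non-MAR missing in that unit. For the naive structure this assumption is empty.

Attributes that are MAR-missing in the unit to classify sum out, so we delete them and suppose that $m\ge1$ attributes remain. Let $O_j$ be the set observed for $A_j$ in that unit, with $|O_0|=1$, and let $O:=\prod_jO_j$.

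### 2.1 Priors and the Test of Dominance

Fix a rational $s>0$. The global IDM has one prior for each strictly positive mass function $t$ of $(C,A_1,\dots,A_m)$. It is a product of Dirichlet densities with parameters $st(c)$ and $st(c,a_{\pi(j)},a_j)$. In the naive case these are exactly the priors of NCC2.

Let $d$ be a completion of the non-MAR part of the learning set. MAR-missing values belong to childless attributes and sum out of the likelihood. By conjugacy, as in Theorem 3 of Corani and Zaffalon (2008),

$$p(c,a\mid d,t)=\frac{n(c)+st(c)}{N+s}\prod_{j=1}^m\frac{n(c,a_{\pi(j)},a_j)+st(c,a_{\pi(j)},a_j)}{n_j(c,a_{\pi(j)})+st(c,a_{\pi(j)})}.\tag{1}$$

Here $n(\cdot)$ denotes counts, and $n_j(\cdot)$ counts only the units in which $A_j$ is not MAR-missing. According to the conservative inference rule (Zaffalon and Miranda, 2009), $c'$ dominates $c''$ when $R>1$, where

$$R:=\min_{a\in O}\ \min_d\ \inf_t\ \frac{p(c',a\mid d,t)}{p(c'',a\mid d,t)}.\tag{2}$$

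For the naive structure with precise or missing observations, this is Problem (8) of Corani and Zaffalon (2008).

Write $n':=n(c')$ and $n'':=n(c'')$. Given $a\in O$, define:

- $\nu'_j:=n_j(c',a_{\pi(j)})$ and $\nu''_j:=n_j(c'',a_{\pi(j)})$;
- $\alpha_j$, the number of units counted by $\nu'_j$ whose observation of $A_j$ equals $\{a_j\}$;
- $\beta_j$, the number of units counted by $\nu''_j$ whose observation of $A_j$ contains $a_j$.

These numbers depend only on $(a_{\pi(j)},a_j)$, and

$$\alpha_j\le\nu'_j\le n',\qquad \beta_j\le\nu''_j\le n''.\tag{3}$$

As in NCC2, the counts are collected during learning and form the input of the test. There are $O(L)$ of them, where

$$L:=\sum_{j=1}^m|O_{\pi(j)}|\,|O_j|.$$

Thus $L\le\bar Am$ for the naive structure and $L\le\bar A^2m$ in general. An *operation* is an addition, subtraction, multiplication, division or comparison of rationals. In cost bounds, logarithms are taken to be at least $1$ and constants may depend on $s$.

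## 3. Solving the Test of Dominance

We first put Problem (2) in explicit form, and then treat the naive and the tree-augmented structures in turn. All proofs are in Appendix B.

### 3.1 Eliminating the Prior and the Completions

The vector $t$ has exponentially many entries, but $m+1$ numbers suffice. One is the prior weight $x$ given to $c''$. The others are the probabilities $u_j=t(a_j\mid c')$. Write $w^+:=\max(w,0)$ and $w^-:=\max(-w,0)$.

**Lemma 1** *If $\alpha_j=0$ for some $j$ and some $a\in O$, then $R=0$. Otherwise $R$ is the infimum of*

$$H(a,x,u):=\frac{n'+y}{n''+x}\prod_{j=1}^m\left[\frac{\alpha_j+y\,(u_{\pi(j)}+u_j-1)^+}{\nu'_j+y\,u_{\pi(j)}}\cdot\frac{\nu''_j+x}{\beta_j+x}\right]\tag{4}$$

*over $a\in O$, $x\in(0,s]$ and $u\in[0,1]^m$, where $y:=s-x$ and $u_0:=1$.*

### 3.2 Credal Dominance Test with the Naive Structure

If $\pi(j)=0$ for all $j$, then $u_1=\dots=u_m=0$ is optimal. Hence, when no $\alpha_j$ vanishes, $R=\inf_{0<x\le s}h(x)$, where

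$$h(x):=\frac{n'+s-x}{n''+x}\prod_{j=1}^m\left[\frac{\nu''_j+x}{\nu'_j+s-x}\ \min_{a_j\in O_j}\frac{\alpha_j(a_j)}{\beta_j(a_j)+x}\right].\tag{5}$$

This is the objective of NCC2. It is only piecewise convex, and evaluating one piece at one point involves $m$ factors. Consecutive pieces, however, differ in a single factor. This allows us to minimize all of them for little more than the cost of reading the input.

**Theorem 2** *Consider the naive structure.*

*(a) Whether $R>1$ can be decided exactly with $O(L\log^4L\cdot\log(LN))$ operations.*

*(b) Let $0<\varepsilon\le1$ and $\lambda:=\log(LN/\varepsilon)$. With $O(L\lambda^2)$ operations on numbers of $O(\lambda)$ bits, one can either detect that $R=0$ or compute $\ln R$ within $\varepsilon$.*

Part (a) charges one unit per operation, as does the earlier bound $O(\bar A^2m^2)$. That bound treats the number of Newton iterations as a constant, whereas (a) includes enough iterations to make the answer certain. Part (b) shows that the speed-up does not depend on long numbers.

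The dependence on $L$ is optimal up to logarithms. Suppose that all attributes are non-MAR and that $R>1$. This happens, for instance, with uniform counts in a large sample where $n'=2n''$. Any single count $\alpha_j(a_j)$ can be turned to zero, leaving the rest of the input unchanged, by making the corresponding observations missing. Then $R=0$. So a correct procedure must read all $L$ of these counts.

### 3.3 Credal Dominance Test with a Tree-Augmented Structure

On a tree, the variables $u_j$ interact and (4) is a non-convex problem in many dimensions. We show that they can be rounded jointly to a grid with an error quadratic in its mesh, despite the kinks in (4). A coarse grid therefore suffices.

**Theorem 3** *For every tree and every $0<\varepsilon\le1$, a rational $\tilde R$ with*

$$R\le\tilde R\le(1+\varepsilon)R$$

*can be computed with $O(Lm\,\varepsilon^{-1}\log^2(m/\varepsilon))$ operations on numbers of $O(m\log(mN/\varepsilon))$ bits.*

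A classifier that discards $c''$ when $\tilde R>1+\varepsilon$ never discards a non-dominated class, and it detects every dominance with $R>1+\varepsilon$. For fixed $\varepsilon$, a test takes $O(\bar A^2m^2\log^2m)$ operations.

### 3.4 Hardness of the Exact Test on Trees

For the naive structure, Theorem 2(b) and the separation bound of Lemma 7 give an exact test in time polynomial in the binary length of the counts. Unless P = NP, this fails on trees, even without missing data.

**Theorem 4** *With counts written in binary, deciding whether $R>1$ is coNP-hard. This holds for $s=1$, two classes, binary attributes, trees of bounded degree and complete data. Unless P = NP, no algorithm computes $\ln R$ within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

## 4. Conclusions

The test of NCC2 can be decided exactly at nearly the cost of reading its counts. The same set of priors can be used with tree-augmented classifiers, with a controlled and one-sided error, although the exact test is then intractable.

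Our results on trees have two limits. Theorem 3 needs parent attributes to be observed in the learning set, which Corani and de Campos (2010) do not require for their smaller set of priors. Theorem 4 uses exponentially large counts, so it leaves open an exact test polynomial in $N$ rather than in $\log N$. Finally, our bounds concern the worst case, and we have made no empirical comparison of running times.

## Appendix A. A Near-Linear Procedure for the Naive Structure

Figure 1 gives the procedure behind Theorem 2(a). The intervals $I_i$, the pieces $h_i$, their logarithms $f_i$ and the constant $K$ are those of Lemma 5. The integer $k$ and the number $\gamma$ are those of Lemma 7. In steps 3–5 all intervals advance together, and each round of evaluations is a single application of Lemma 6.

> 1. If some $\alpha_j(a_j)$ with $a_j\in O_j$ is zero, report no dominance and stop.
> 2. Build the intervals $I_i$ and the factors of the pieces $h_i$.
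> 3. If $f_i'\ge0$ at the left end of $I_i$, or $f_i'\le0$ at its right end, let $x_i$ be that end.
> 4. On every other interval, make $\lceil\log_2(2sK^2)\rceil$ bisection steps for the zero of $f_i'$. From a point of the last bracket, make $k$ Newton steps, each followed by projection onto $I_i$. Let $x_i$ be the result.
> 5. Report dominance if and only if $\min_ih_i(x_i)>1+2\gamma$.

Figure 1: The exact test for the naive structure.

## Appendix B. Proofs

**Proof [Lemma 1]** Fix $a$ and $t$. Classes and parent attributes are observed, so the denominators in (1) do not depend on $d$. Moreover,

$$n(c',a_{\pi(j)},a_j)\ge\alpha_j,\qquad n(c'',a_{\pi(j)},a_j)\le\beta_j.$$

These bounds concern disjoint sets of incomplete cells, so one completion attains them all. We fix that completion.

If $\alpha_j=0$, let $\tilde a$ differ from $a$ only in coordinate $j$. Let $t$ tend to the mass function with weight $1/2$ on each of $(c',\tilde a)$ and $(c'',a)$. Then $p(c'',a\mid d,t)$ has a positive limit. The $j$-th factor of $p(c',a\mid d,t)$ tends to zero and the others are at most one. Hence $R=0$.

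Otherwise, $n'\ge\nu'_j\ge\alpha_j\ge1$. Given $t$, put $y=st(c')$, $x=s-y$ and $u_j=t(a_j\mid c')$. Fréchet's inequality gives

$$t(a_{\pi(j)},a_j\mid c')\ge(u_{\pi(j)}+u_j-1)^+.\tag{6}$$

With $w=st(c'',a_{\pi(j)})\le x$, the $j$-th factor for $c''$ is at most

$$\frac{\beta_j+w}{\nu''_j+w}\le\frac{\beta_j+x}{\nu''_j+x},$$

by (3). Also $st(c'')\le x$. Thus the ratio in (2) is at least $H(a,x,u)$.

Conversely, given $(a,x,u)$, put mass $x/s$ on $(c'',a)$ and mass $y/s$ on class $c'$. Within $c'$, draw $V$ uniformly from $[0,1]$. At even depth let $A_j=a_j$ exactly when $V<u_j$, and at odd depth exactly when $V>1-u_j$; otherwise use another value. This gives equality in (6) on every arc. Mix this mass function with the uniform one, and let the weight of the latter vanish. All denominators have positive limits, so the ratio tends to $H(a,x,u)$. ■

The case $R=0$ is detected in $O(L)$ operations. From now on we assume that all $\alpha_j\ge1$.

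**Proof [Theorem 2]** We use three lemmas, proved afterwards.

**Lemma 5** *With $O(L\log L)$ operations one can find $P\le L$ closed intervals $I_i\subseteq[0,s]$, with rational ends of $O(\log(mN))$ bits, and rational functions $q_0,\dots,q_{m+P-1}$ with the following properties.*

1. *Each $q_l$ is a quotient of products of boundedly many terms $\alpha$, $b+x$ and $b'+s-x$, with integers $1\le\alpha,b'\le N$ and $0\le b\le N$.*
2. *Each $h_i:=q_0\cdots q_{m+i-1}$ is Expression (5) with the minima replaced by one fixed $a\in O$, common powers of $x$ being cancelled. Moreover, $R=\min_i\min_{I_i}h_i$, and $0\notin I_i$ for $i>1$.*
3. *For an explicit $K\ge1$ with $\log K=O(\log(mN))$, the functions $f_i:=\ln h_i$ satisfy $|f_i'|\le K$, $|f_i'''|\le K$ and $f_i''\ge1/K$ on $I_i$.*

**Lemma 6** *Let $q_1,\dots,q_n$ be rational functions of bounded degree, whose numerators and denominators are positive at $x_1,\dots,x_n$. With $O(n\log^4n)$ operations one can compute, for all $i$, the value at $x_i$ of $q_1\cdots q_i$ and of the first two derivatives of its logarithm.*

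**Lemma 7** *If $R>1$, then $R-1\ge2^{-O(m^2\log N)}$. Hence, for a suitable $k=O(\log(mN))$ and $\gamma:=2^{-2^k}$, the condition $R>1$ implies $R>1+2\gamma$.*

*Part (a).* Let $x_i^*$ minimize $f_i$ on $I_i$. By convexity, step 3 of Figure 1 finds $x_i^*$ unless it is an interior zero of $f_i'$. In that case, Taylor's formula and Lemma 5 show that a Newton step $x\mapsto\hat x:=x-f_i'(x)/f_i''(x)$ satisfies

$$|\hat x-x_i^*|\le K^2|x-x_i^*|^2.$$

Projection onto $I_i$ does not increase the error. Bisection ensures $K^2|x-x_i^*|\le1/2$, so after $k$ Newton steps $K^2|x_i-x_i^*|\le\gamma$. It follows that $0\le f_i(x_i)-f_i(x_i^*)\le\gamma$, and

$$R\le\min_ih_i(x_i)\le e^\gamma R\le(1+2\gamma)R.$$

By Lemma 7, step 5 is correct. The number $\gamma$ is obtained by $k$ squarings.

There are $O(\log(mN))$ rounds. In each, the first piece is evaluated directly with $O(m)$ operations. The other pieces are evaluated by Lemma 6, using the dummy point $s$ for the prefixes that are not needed. Since $m+P\le2L$, the bound follows.

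*Part (b).* Put $v=2x/s-1\in[-1,1]$. For $b\ge1$, the functions $\ln(b+x)$ and $\ln(b+s-x)$ equal

$$\ln(b+s/2)+\ln(1\pm\rho v),\qquad \rho=\frac{s}{2b+s}\le\frac{s}{2+s}<1.$$

Their power series in $v$ converge geometrically, uniformly in $b$.

Let $T=O(\lambda)$ be a positive integer with $s(2/3)^T\le\varepsilon/(2K)$, and let $\eta:=\varepsilon/(4T+2)$. In each $\ln q_l$, truncate these series at degree $O(\lambda)$ and round the coefficients to $O(\lambda)$ bits. Keep the terms $\pm\ln x$ unchanged. Prefix sums then represent every $f_i$, within $\eta/2$, as a polynomial in $v$ plus an integer multiple of $\ln x$.

A logarithm can be computed to this precision with $O(\lambda)$ operations, by scaling its argument to $[1/2,1]$ and summing a series. So the preparation costs $O(L\lambda)$. Afterwards, Horner's rule evaluates any $f_i$ within $\eta$ at cost $O(\lambda)$.

On each $I_i$ make $T$ steps of ternary search: evaluate $f_i$ at the trisection points $x'<x''$, and discard the outer third next to the larger computed value. If the right third is discarded, then $f_i(x'')\ge f_i(x')-2\eta$. By convexity, $f_i\ge f_i(x'')-2\eta$ on that third. The other case is symmetric. Hence each step raises the minimum by at most $2\eta$.

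The value computed at any point of the last interval is therefore within $(2T+1)\eta+\varepsilon/2=\varepsilon$ of $\min_{I_i}f_i$. We return the least of these values. The total cost is $O(L\lambda^2)$, and $O(\lambda)$ bits suffice throughout. ■

**Proof [Lemma 5]** The reciprocal of the $j$-th minimum in (5) is the upper envelope of the lines $(\beta_j(a_j)+x)/\alpha_j(a_j)$. It has at most $|O_j|-1$ breakpoints, found by sorting the slopes and scanning them. Sort the breakpoints in $(0,s)$ of all attributes, keeping repetitions, to obtain

$$0=\xi_0<\xi_1\le\dots\le\xi_{P-1}<\xi_P=s.$$

Each breakpoint is a positive fraction with denominator at most $N$, so $\xi_1\ge\min(s,1/N)$.

Let $q_0=(n'+s-x)/(n''+x)$, and let $q_1,\dots,q_m$ be the brackets of (5) on $(0,\xi_1]$. At $\xi_i$, one attribute changes its minimizing value. Let $q_{m+i}$ be its new fraction $\alpha_j/(\beta_j+x)$ divided by the old one. Then $h=h_i$ on $[\xi_{i-1},\xi_i]\setminus\{0\}$.

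By (3) and $m\ge1$,

$$f_i''=\frac1{(n''+x)^2}+\left[\sum_j\frac1{(\nu'_j+y)^2}-\frac1{(n'+y)^2}\right]+\sum_j\left[\frac1{(\beta_j+x)^2}-\frac1{(\nu''_j+x)^2}\right]\ge\frac1{(N+s)^2}.$$

Write $f_i=g_i-e_i\ln x$, where $g_i$ is a constant plus at most $5m$ terms $\pm\ln(b+x)$ or $\pm\ln(b+s-x)$ with $b\ge1$. Since $\nu''_j=0$ implies $\beta_j=0$, we have $0\le e_i\le m+1$.

Take $I_i=[\xi_{i-1},\xi_i]$, except when $i=1$ and $e_1>0$. In that case $f_1'\le5m-1/x$, so we may take $I_1=[\min(\xi_1,1/(5m)),\xi_1]$ without changing the infimum. Now $x\ge\omega:=\min(s,1/(5mN))$ on every $I_i$ with $e_i>0$. The derivative bounds hold with $K:=14m/\omega^3+(N+s)^2$. ■

**Proof [Lemma 6]** Over the rationals, $O(n\log^2n\log\log n)$ operations suffice to multiply $n$ polynomials of bounded degree, and to evaluate a polynomial of degree $O(n)$ at $n$ points (von zur Gathen and Gerhard, 2013, Chapters 8 and 10).

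Split the indices into two halves and solve each half recursively. Expand the product of the first half as a quotient $U/V$ of polynomials. Evaluate $U$, $V$ and their first two derivatives at the points of the second half. At each of these points, multiply the recursive value by $U/V$, and add the derivatives of $\ln(U/V)$ to the recursive ones. The cost satisfies $T(n)\le2T(\lceil n/2\rceil)+O(n\log^3n)$. ■

**Proof [Lemma 7]** Let $\|\cdot\|$ be the sum of the absolute values of the coefficients of a polynomial. We use Liouville's inequality: if $S$ and $W\ne0$ are integer polynomials with $W(\xi)=0\ne S(\xi)$, then

$$|S(\xi)|\ge\|S\|^{-\deg W}\,\|W\|^{-\deg S}.$$

Indeed, let $W_0$ be the primitive irreducible factor of $W$ vanishing at $\xi$. Its resultant with $S$ is a non-zero integer. The modulus of this resultant is at most $|S(\xi)|\,\|S\|^{\deg W}\mathcal M(W_0)^{\deg S}$, and the Mahler measure satisfies $\mathcal M(W_0)\le\mathcal M(W)\le\|W\|$.

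Write $R=h_i(\xi)$, with $\xi$ minimizing $h_i$ on $I_i$. We have $h_i=U/V$ for integer polynomials of degree $O(m)$ and norm $2^{O(m\log N)}$, with $V(\xi)>0$. If $\xi$ is an end of $I_i$, let $W$ be the linear integer polynomial defining it. Otherwise take $W=U'V-UV'$, which is non-zero because $f_i''>0$. In both cases $W(\xi)=0$, $\deg W=O(m)$ and $\|W\|\le2^{O(m\log N)}$.

Apply the inequality to $S=U-V$. Since $R-1=S(\xi)/V(\xi)$ and $V(\xi)\le2^{O(m\log N)}$, the claim follows. ■

**Proof [Theorem 3]** Let $G:=\lceil\sqrt{(s^2+1)m/\varepsilon}\,\rceil$, and let $J\ge1$ be least with $s2^{-J}\le\varepsilon/(4m)$. Divide each interval $[s2^{-i-1},s2^{-i}]$, $0\le i<J$, into $G$ equal parts, and call $X$ the resulting set of $JG+1$ points. Let $\mathcal G:=\{0,1/G,\dots,1\}$. Define $\tilde R$ as the minimum of $H$ over $O\times X\times\mathcal G^m$. Lemma 1 gives $\tilde R\ge R$.

*Accuracy.* We move an arbitrary $(a,x,u)$ to the grid in three steps, and bound the increase of $F:=\ln H$. By (3) and $\nu'_j\ge1$, and remembering that $y=s-x$,

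$$\frac{\partial F}{\partial x}\le m,\qquad\frac{\partial^2F}{\partial x^2}\le m+\frac{m+1}{x^2}\le\frac{(s^2+2)m}{x^2}.$$

First, if $x<s2^{-J}$, raise it to $s2^{-J}$. This costs at most $\varepsilon/4$.

Second, $x$ now lies between consecutive points $x'<x''$ of $X$, with $x''-x'\le x'/G$. A function whose second derivative is at most $\kappa\ge0$ lies at most $\kappa(x''-x')^2/8$ below its chord. So moving $x$ to the better of $x'$ and $x''$ costs at most $(s^2+2)m/(8G^2)$.

Third, draw a single $V$ uniformly from $[0,1)$ and let $[z]:=\lfloor Gz+V\rfloor/G$. This random map is non-decreasing and fixes $0$ and $1$. Moreover, $[z]$ has mean $z$ and variance at most $1/(4G^2)$. Set $\tilde u_j=[u_j]$ at even depth and $\tilde u_j=1-[1-u_j]$ at odd depth. For an arc with even end $i$ and odd end $j$,

$$\tilde u_i+\tilde u_j-1=[u_i]-[1-u_j].$$

By monotonicity this is always non-negative or always non-positive. Its positive part therefore has mean exactly $(u_i+u_j-1)^+$. By Jensen's inequality, the logarithms of the numerators in (4) do not increase in expectation.

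Each function $-\ln(\nu'_j+yu)$ has second derivative at most $s^2$ in $u$, so it increases in expectation by at most $s^2/(8G^2)$. Some value of $V$ thus costs at most $s^2m/(8G^2)$.

The total increase is at most $\varepsilon/4+(s^2+1)m/(4G^2)\le\varepsilon/2$. Hence $\tilde R\le e^{\varepsilon/2}R\le(1+\varepsilon)R$.

*Cost.* Fix $x\in X$, and let $\phi_l$ be the $l$-th bracket of (4). From the leaves upwards, compute

$$Q_j(a_j,u_j):=\prod_{l:\,\pi(l)=j}\ \min_{a_l\in O_l,\ u_l\in\mathcal G}\phi_l\,Q_l(a_l,u_l).$$

All factors are positive, so the minimum of $H$ at $x$ is $Q_0(a_0,1)(n'+y)/(n''+x)$. For fixed $(a_j,a_l)$, the only non-trivial task is to find, for every $u\in\mathcal G$,

$$\min_{v\in\mathcal G}\big(\alpha_l+y(u+v-1)^+\big)\,Q_l(a_l,v).$$

The part $v\le1-u$ is given by prefix minima of $Q_l$. The part $v>1-u$ is the lower envelope, at $u$, of the lines $u\mapsto(\alpha_l+y(u+v-1))Q_l(a_l,v)$. One line is added each time $u$ advances by $1/G$. The lower envelope of lines can be maintained under insertions, and queried, at cost $O(\log G)$ each; this is the dual form of the incremental convex hull of Preparata (1979).

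Each $x$ therefore costs $O(LG\log G)$, for a total of $O(LG^2J\log G)$. The entries of the tables are products of $O(m)$ rationals of $O(\log(mN/\varepsilon))$ bits, and the envelope computations combine boundedly many entries at a time. ■

**Proof [Theorem 4]** We reduce from the NP-complete problem SUBSET SUM (Garey and Johnson, 1979). Given positive integers $w_1,\dots,w_k$ with sum $S$, and a target $1\le T\le S$, it asks whether some subset sums to $T$. We build counts such that $R>1$ exactly for no-instances. In this proof, $O(\cdot)$ hides absolute constants.

*Step 1: reflections.* Let $n=2k$, $p_{2i-1}=3^iS$ and $p_{2i}=3^iS+w_i$. Starting from $0$, apply in order any subsequence of the reflections $\xi\mapsto2p_l-\xi$. We claim that the end point can be $2T$ exactly for yes-instances.

Applying both reflections of pair $i$ translates by $2w_i$. This proves one direction, and also the other when every pair is used entirely or not at all. In general, half the end point is an alternating sum of the chosen $p_l$. It has the form $S\sum_ie_i3^i+r$ with $|r|\le S$, where $e_i=\pm1$ if exactly one reflection of pair $i$ is used and $e_i=0$ otherwise. If some $e_i\ne0$, its modulus is at least $2S>T$. The claim follows.

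Rescale by $\xi\mapsto\frac12+\xi/Z$, where $Z=4\sum_lp_l$. Call $\kappa_l$ the image of $p_l$, and $\tau$ that of $2T$. These points and all trajectories lie in $[0,1]$. For a no-instance, every end point is at distance at least $1/Z$ from $\tau$.

*Step 2: an objective on a tree.* Take variables $z_0,\dots,z_n$ and $\ell_i,r_i,r'_i$ $(1\le i\le n)$ in $[0,1]$. Form the triples $(\ell_i,z_{i-1},r_i)$ and $(\ell_i,z_i,r'_i)$, both with centre $\kappa_i$. For a triple $(\ell,z,r)$ with centre $\kappa$, put $\delta=z-\ell$ and $\delta'=r-z$. Define

$$E:=(z_0-\tfrac12)^2+(z_n-\tau)^2+\sum_{\text{triples}}\Big[|\delta\delta'|+\tfrac12(\ell+r-2\kappa)^2\Big].$$

For a yes-instance, let the $z_i$ follow a successful trajectory. Let $\ell_i$ be the smaller, and $r_i=r_i'$ the larger, of $z_{i-1}$ and $2\kappa_i-z_{i-1}$. Then $E=0$, with $\delta,\delta'\ge0$ in every triple.

For a no-instance, $E\ge\eta^2$ everywhere, where $\eta:=1/((6n+2)Z)$. Indeed, suppose $E<\eta^2$. In each triple, $\min(|\delta|,|\delta'|)<\eta$ and $|\ell+r-2\kappa|<2\eta$, so $z$ is within $3\eta$ of $\ell$ or of $2\kappa-\ell$. Hence $z_i$ is within $6\eta$ of $z_{i-1}$ or of its reflection. As reflections are isometries, some end point is at distance less than $(6n+2)\eta=1/Z$ from $\tau$, a contradiction.

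Let $M\ge8$ be an integer, fixed later, and let $\psi(w):=Mw-w^2/2$. Define $\Psi$ by replacing each bracket of $E$ with

$$\psi(\delta^+)+\psi(\delta'^+)-M(r-\ell)+(\ell-\kappa)^2+(r-\kappa)^2.$$

Since $r-\ell=\delta+\delta'$, this equals

$$M(\delta^-+\delta'^-)+\tfrac12(\delta^-)^2+\tfrac12(\delta'^-)^2+\delta\delta'+\tfrac12(\ell+r-2\kappa)^2.$$

As $|\delta\delta'|-\delta\delta'\le2(\delta^-+\delta'^-)$, we have $\Psi\ge E$, with equality when all $\delta,\delta'\ge0$. Therefore

$$\min\Psi=0\ \text{ for yes-instances},\qquad\min\Psi\ge\eta^2\ \text{ for no-instances}.\tag{7}$$

The terms of $\Psi$ with two variables have the form $\psi((v-w)^+)$. They link the variables in a tree, namely the path $z_0,\ell_1,z_1,\dots,\ell_n,z_n$ with the $r_i,r_i'$ as leaves. Each variable occurs at most twice as $v$ and at most twice as $w$.

*Step 3: differences become sums.* Give each variable $w$ a companion $\bar w\in[0,1]$, and let $\sigma_w=w+\bar w-1$. Define $\Psi^*$ by replacing each $\psi((v-w)^+)$ with $\psi((v+\bar w-1)^+)$, and by adding, for every $w$,

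$$M^2\ln(1+\sigma_w^+)-2M\sigma_w.$$

Since $M\ge8$ and $\ln(1+\sigma)\ge\sigma/2$ on $[0,1]$, this term is at least $2M|\sigma_w|$. Since $\psi$ is $M$-Lipschitz on $[0,1]$, the replacements lose at most $2M\sum_w|\sigma_w|$. Thus $\Psi^*\ge\Psi$, with equality when all $\sigma_w=0$, and $\min\Psi^*=\min\Psi$.

The edges $\{w,\bar w\}$ and $\{v,\bar w\}$ form a tree of degree at most three, which we call the *core*. Apart from its edge terms and a constant, $\Psi^*$ has one term

$$M\Lambda\mu+B\mu^2+\Gamma\mu\tag{8}$$

for each core variable $\mu$. Here $\Lambda$ and $B$ are integers, $\Gamma$ is rational, and all three are $O(1)$.

*Step 4: the counts of $c'$.* The unit to classify is $(1,\dots,1)$. We prescribe $\nu_v=n(c',A_v=1)$ for each node and $\alpha_{vw}=n(c',A_v=A_w=1)$ for each arc, with $1\le\alpha_{vw}\le\min(\nu_v,\nu_w)$. With $n'=2\max_v\nu_v$, all the $2\times2$ tables are non-negative and have consistent margins. Filling in the columns from the root downwards shows that a complete data set has these counts.

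The top attribute has $\nu=1$ and a single child, which is any core node, with $\alpha=1$ on that arc. Substitute $\mu=yu$ in (4). The factors involving the top attribute, together with $n'+y$, have minimum $1$, attained when its variable is zero. So the minimum over $u$ of the part of (4) that concerns $c'$ is

$$D(y):=\min_{0\le\mu\le y}\ \prod_{v\to w}\frac{\alpha_{vw}+(\mu_v+\mu_w-y)^+}{\nu_v+\mu_v},$$

where the product is over the remaining arcs. The function $D$ is continuous and non-increasing. We now arrange for $D(1)$ to encode $\Psi^*$.

Core nodes have $\nu=2M$. The edges $\{w,\bar w\}$ have $\alpha=1$, and the other core edges have $\alpha=M$. For $0\le w\le1$,

$$M^2\ln(M+w)=M^2\ln M+\psi(w)+O(1/M).$$

So $M^2$ times the logarithms of the core numerators give the edge terms of $\Psi^*$, up to constants and errors $O(1/M)$.

To obtain (8), we attach three kinds of children to a core node with variable $\mu$. Every child, including those in the core, contributes the denominator $2M+\mu$. Its further contribution, minimized over its subtree, is as follows.

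- A *plain leaf* has $\nu=\alpha=1$. Its variable is optimally zero, and it contributes $1$.
- A child of *type I* has $\nu=\alpha=M$ and two plain leaves. It contributes
$$\min_{0\le w\le1}\frac{M+(\mu+w-1)^+}{(M+w)^2}=\frac{M+\mu}{(M+1)^2},$$
because the logarithmic derivative in $w$ is at most $1/M-2/(M+1)<0$.
- A child of *type II with count $b\ge1$* has $\nu=b$, $\alpha=1$ and one plain leaf. It contributes
$$\min_{0\le w\le1}\frac{1+(\mu+w-1)^+}{b+w}=\frac1{b+1-\mu},$$
because the fraction decreases up to $w=1-\mu$ and does not decrease afterwards.

Give the node $g$ children in all. Among them, $k_1$ have type I, $k_2$ have type II with count $2M$, and one has type II with count $b=\lceil M^2/\zeta\rceil$. The rest are its core children and plain leaves. For bounded $g,k_1,k_2$ and $1\le\zeta=O(1)$, Taylor's formula gives

$$\begin{aligned}&M^2\big[-g\ln(2M+\mu)+k_1\ln(M+\mu)-k_2\ln(2M+1-\mu)-\ln(b+1-\mu)\big]\\&\quad=\text{const}+\frac{2k_1+k_2-g}{2}\,M\mu+\frac{g-4k_1+k_2}{8}\,\mu^2+\Big(\zeta-\frac{k_2}4\Big)\mu+O(1/M).\end{aligned}$$

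This matches (8) for

$$k_2=k_1+\Lambda+4B,\qquad g=3k_1-\Lambda+4B,\qquad\zeta=\Gamma+k_2/4.$$

Take $k_1$ to be a large absolute constant. Then $k_2\ge0$ and $\zeta\ge1$. Moreover $g-k_1-k_2-1=k_1-2\Lambda-1\ge3$, which leaves room for the core children.

The resulting tree has $O(n)$ nodes and bounded degree. All error terms are uniform in the variables, so

$$M^2\ln D(1)=\Theta+\min\Psi+O(n/M).\tag{9}$$

Here $\Theta$ collects the constants. It is an explicit sum of $O(n)$ rationals and terms $\pm M^2\ln(\text{integer})$, and $|\Theta|/M^2=O(n\log M)$.

*Step 5: the counts of $c''$.* In polynomial time, compute a rational $\theta>0$ with

$$|M^2\ln\theta-\Theta-\eta^2/2|\le1/M.$$

Let $b_0=\lceil\max(\theta,M^3)\rceil$ and $n''=\lceil b_0^2/\theta\rceil\ge b_0$. In class $c''$, let all attributes always equal $1$, except for two leaves, each of which equals $1$ in exactly $b_0$ units. The part of (4) that concerns $c''$ is then $(n''+x)/(b_0+x)^2$. Its logarithm is $-\ln\theta+O(M^{-3})$, uniformly for $x\in(0,1]$.

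Since $\inf_{y<1}D(y)=D(1)$, Lemma 1 and (9) yield

$$M^2\ln R=\min\Psi-\eta^2/2+O(n/M).$$

Choose $M$ to be a large enough constant multiple of $n/\eta^2$ that the error is at most $\eta^2/4$. All counts then have polynomially many bits. By (7), $\ln R\le-\eta^2/(4M^2)$ for yes-instances and $\ln R\ge\eta^2/(4M^2)$ for no-instances. This proves coNP-hardness. As $\log(M/\eta)$ is polynomial in the size of the instance, it also proves the claim about approximation. ■
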